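# The Cost of Plastria Subgradients in Smooth Quasiconvex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study whether Plastria subgradients can be replaced by derivatives when the objectives are smooth. We consider essentially quasiconvex, 1-Lipschitz objectives on $\mathbb R^n$, minimized over the unit ball. Given values and Plastria subgradients, a weakly $\varepsilon$-efficient point can be found with $O(\Lambda)$ queries, where $\Lambda=n\log(1+1/(n\varepsilon^2))\le\varepsilon^{-2}$. For large $n$ and small $\varepsilon$, we prove that every randomized method that receives values and derivatives of all orders needs $\Omega(n\Lambda/\log(1+\min\{n,\varepsilon^{-2}\}))$ queries. This holds even for $C^\infty$ increasing transforms of $C^\infty$ convex functions. We also give a randomized method that uses $O(n\Lambda)$ exact function values, so the lower bound is sharp up to its logarithmic denominator.

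**Keywords** Multiobjective optimization · Quasiconvex functions · Plastria subdifferential · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C29 · 90C56 · 90C60

## 1 Introduction

In multiobjective optimization, one seeks a feasible point at which several objectives cannot all be improved. For quasiconvex objectives, derivatives need not identify such points, because a gradient can vanish far from any minimizer. For instance, the projected gradient method of Bello Cruz et al. [2] converges to a stationary point, and weak efficiency of the limit is obtained under the additional assumption of pseudoconvexity.

Da Cruz Neto et al. [4] replaced gradients by the lower subgradients of Plastria [16]. Zhao, Köbis, Yao and Yao [22] developed a projected method of this type. They proved convergence to a Pareto optimal point for essentially quasiconvex Lipschitz objectives, under conditions on the iterates and the weights.

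Two advantages of Plastria subgradients are emphasized in [22]. For smooth objectives, they can be obtained by rescaling gradients. They also carry the method through stationary points that trap gradient methods [22, Examples 5.2 and 5.3]. However, rescaling fails at exactly these traps. The two examples are one-dimensional and monotone, so a subgradient is known in advance. This leaves open how much it costs to pass such traps in $\mathbb R^n$ when only values and derivatives are available.

The standard dimension-free guarantees for quasiconvex minimization do not answer this question. They assume access to a nonzero normal of the level set, or a nonvanishing gradient [7, 10, 11]. Khachatryan and Lara [10] observe that their method stalls on $x^3$ without such an assumption. That example does not rule out a cheap remedy, such as a random perturbation or a higher derivative.

We show that there is no cheap remedy in general. Put
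$$\Lambda(n,\varepsilon)=n\log\Big(1+\frac1{n\varepsilon^2}\Big).$$
This is the order of the first-order complexity of Lipschitz convex minimization on the unit ball; see [3, 14] and the uniform statement in [15]. For essentially quasiconvex 1-Lipschitz objectives, the randomized complexity of finding a weakly $\varepsilon$-efficient point of the unit ball satisfies the following bounds.

| Information per query | Additional assumptions | Queries |
|---|---|---|
| values and Plastria subgradients | none | $O(\Lambda)$ |
| values and gradients | pseudoconvex or real analytic objectives | $O(\Lambda)$ |
| values and all derivatives | $C^\infty$ objectives, $n$ large, $\varepsilon$ small | $\Omega\big(n\Lambda/\log(1+\min\{n,\varepsilon^{-2}\})\big)$ |
| exact values | none | $O(n\Lambda)$ |

The first two rows are classical in substance. The last two are Theorems 5.1 and 4.1. A factor $n$ remains in the lower bound when any fixed number of higher derivatives is bounded. We also deduce that one approximate Plastria subgradient, at a small fixed tolerance, costs $\Theta(n)$ queries (Corollary 5.1).

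The closest lower bounds concern convex minimization from function values alone. Kerger [9] proved a nearly quadratic bound for deterministic methods, and Zhang et al. [21] treated randomized methods by estimating posterior means; see also [5]. Our Lemma 5.1 is a variant of these arguments. The instances in these works are convex, so they lose their extra difficulty once subgradients are supplied.

The main new step here is to make the instances smooth while hiding both their derivatives and the regions where their corners are rounded. We combine this step with nested scales, in the spirit of [3, 14, 15], and with the classical device of convexification by an exponential [1].

For the upper bound, we estimate normals at random points, an idea used by Lee et al. [12] for convex bodies with a known interior ball. Normals can also be estimated from comparisons; see Scheinberg and Xiong [17] and the references there. Our estimator needs no interior ball, no lower bound on the gradient and no smoothness of the level sets.

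Section 2 fixes the model and lists the classical results that we use. Section 3 describes the estimator, and Sect. 4 derives the upper bound. The lower bound is proved in Sect. 5, and Sect. 6 discusses what remains open.

## 2 Preliminaries and Auxiliary Results

We write $B(x,r)$ for a closed Euclidean ball, $B=B(0,1)$, and $P_C$ for the projection onto $C$. Logarithms are natural unless a base is shown. Given a nonempty closed convex set $C\subseteq B$, we consider
$$\min_{x\in C}F(x),\qquad F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m.\tag{1}$$

**Definition 2.1** A point $x\in C$ is *weakly $\varepsilon$-efficient* if no $z\in C$ satisfies $f_i(z)<f_i(x)-\varepsilon$ for all $i$.

A function is *essentially quasiconvex* if its sublevel sets are convex and all its local minimizers are global. The following is the standing assumption of [22], with the Lipschitz constant normalized.

**Assumption 2.1** Each $f_i$ is essentially quasiconvex and 1-Lipschitz on $\mathbb R^n$.

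As in [22], we use the Plastria subdifferential in the form
$$\partial^\le f(y)=\{s:\ \langle s,z-y\rangle\le f(z)-f(y)\ \text{ whenever } f(z)\le f(y)\}.$$
For arbitrary reference values $\bar f_1,\dots,\bar f_m$, put
$$f=\max_i\,(f_i-\bar f_i),\qquad f^*=\min_C f.\tag{2}$$
Then $f$ is quasiconvex and 1-Lipschitz. Every $x\in C$ with $f(x)\le f^*+\varepsilon$ is weakly $\varepsilon$-efficient.

**Proposition 2.1** *Under Assumption 2.1, if $y$ is not a global minimizer of the function $f$ in (2), then $\partial^\le f(y)$ contains a unit vector $s(y)$.*

*Proof* Let $i$ attain the maximum at $y$. Then $y$ does not minimize $f_i$. At a nonminimizer of an essentially quasiconvex 1-Lipschitz function, $\partial^\le$ contains a vector $s$ with $0<\|s\|\le1$; see [16, 20] or [22, Propositions 2.1 and 2.2]. The vector $s/\|s\|$ also lies in $\partial^\le f_i(y)$. If $f(z)\le f(y)$, then $f_i(z)-f_i(y)\le f(z)-f(y)\le0$. Hence $s/\|s\|\in\partial^\le f(y)$. □

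**Definition 2.2** A *derivative method with $N$ queries* chooses at most $N$ points of $\mathbb R^n$ adaptively and then outputs a point of $C$. At each queried point, it receives the exact value of $F$ and all partial derivatives of all orders. Its rules are measurable and may be randomized. Computation between queries is unrestricted.

We use the following classical results, in which $\gamma$ denotes the standard Gaussian measure.

**Proposition 2.2**

(i) [6] *A closed halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

(ii) [8] *If a convex body $K\subset\mathbb R^n$ has centroid $x$, then $x+AB\subseteq K\subseteq x+nAB$ for some invertible matrix $A$.*

(iii) [19] *A section of $[-1,1]^d$ by an $n$-dimensional linear subspace has volume at least $2^n$.*

(iv) [18] *The $\gamma$-measure of a finite intersection of origin-symmetric slabs is at least the product of their measures.*

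(v) [13] *If $Z$ is closed and $\gamma(Z)>0$, then $\gamma\{y:\operatorname{dist}(y,Z)\ge t\}\le e^{-t^2/4}/\gamma(Z)$ for $t\ge0$.*

## 3 The Algorithm

In this section, we describe how to estimate a Plastria subgradient from $O(n)$ values. Difference quotients are unreliable at a trap, so only the order of the values is used. One equally spaced set of points on a line serves as a common scale for all $n$ coordinates.

**Algorithm 3.1**

*Input:* a point $x$, a radius $\varrho>0$, an invertible matrix $A$ and a scale $\delta>0$.

*Step 0:* Draw $y$ uniformly from $B(x,\varrho)$. Write $\phi(a)=f(y+\delta Aa)$.

*Step 1:* Evaluate $\phi$ at $\pm e_1,\dots,\pm e_n$. Let $d$ be one of these points with the largest value. Set $\hat q=0$.

*Step 2:* For $l=1,2,3$, put $h_l=2(4n)^{-l}$ and do the following.

- Evaluate $\phi(jh_ld)$ for the integers $|j|\le4n+1$, and $\phi(e_i-\hat q_id)$ for $i=1,\dots,n$.
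- For each $i$, let $j_i$ be the largest $j\in\{-4n-1,\dots,4n\}$ with $\phi(jh_ld)\le\phi(e_i-\hat q_id)$. If there is none, put $j_i=0$.
- Replace each $\hat q_i$ by $\hat q_i+(j_i+\frac12)h_l$.

*Output:* $\hat w=\hat q/\|\hat q\|$, or any unit vector if $\hat q=0$.

**Remark 3.1** The algorithm uses $29n+9\le38n$ values. All arguments at which $\phi$ can be evaluated lie in a finite set $E_n$, which contains $0$ and depends only on $n$.

## 4 Convergence Analysis

Throughout this section, Assumption 2.1 holds and $f$ is given by (2). We first show that, near a random point, $f$ orders a finite set almost as a linear function does. The scale at which this happens does not depend on $f$.

**Lemma 4.1** *Let $E\subset\mathbb R^n$ be finite with $0\in E$, and let $\varrho,\eta>0$. There is $\delta=\delta(n,E,\varrho,\eta)>0$ with the following property. If $B(x,2\varrho)$ contains no global minimizer of $f$ and $y$ is uniform in $B(x,\varrho)$, then, with probability at least $1-\eta$,*
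$$f(y+\delta a)\le f(y+\delta b)\ \Longrightarrow\ \langle s(y),a-b\rangle\le\eta\qquad\text{for all }a,b\in E.$$

*Proof* Put $D=1+\operatorname{diam}E$ and $\kappa=\eta/(4D)$. Let $U$ be a finite $\kappa$-net of the unit sphere. For $h>0$, call a point $z$ *regular* if
$$\min\{f(z+hu),f(z-hu)\}\le f(z)\qquad\text{for all }u\in U.$$

Suppose that this inequality fails, for the same $u$, at $z$ and at $z'=z+tu$ with $t\ge h$. Quasiconvexity gives $f(z)<f(z+hu)\le\max\{f(z),f(z')\}$, so $f(z)<f(z')$. By symmetry, $f(z')<f(z)$, which is impossible. Thus the failure set for $u$ meets every line parallel to $u$ in a set of diameter at most $h$.

By Fubini's theorem, the irregular points of $B(x,2\varrho)$ have volume at most $\#U\cdot h(4\varrho)^{n-1}$. Choose $h$ so that this is at most $\eta\operatorname{vol}(\varrho B)/\#E$, and put $\delta=\min\{\varrho,\kappa h\}/D$. With probability at least $1-\eta$, all points of $y+\delta E$ are regular. Assume that this event occurs.

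Take $z,z'\in y+\delta E$ with $f(z)\le f(z')$, and let $u\in U$ satisfy $\langle s(z),u\rangle<0$. The definition of $\partial^\le$ gives $f(z-hu)>f(z)$, so regularity gives $f(z+hu)\le f(z')$. Hence $\langle s(z'),z+hu-z'\rangle\le0$, and so $\langle s(z'),u\rangle\le\kappa$.

Let $\Delta=\|s(z')-s(z)\|$. If $\Delta>4\kappa$, choose $u\in U$ within $\kappa$ of $(s(z')-s(z))/\Delta$. Then
$$\langle s(z),u\rangle\le-\Delta/2+\kappa<0,\qquad\langle s(z'),u\rangle\ge\Delta/2-\kappa>\kappa,$$
a contradiction. Therefore $\|s(y+\delta b)-s(y)\|\le4\kappa$ for all $b\in E$.

Finally, $f(y+\delta a)\le f(y+\delta b)$ implies $\langle s(y+\delta b),a-b\rangle\le0$. It follows that $\langle s(y),a-b\rangle\le4\kappa D=\eta$. □

**Proposition 4.1** *For every $A,\varrho$ and $\eta>0$, there is a choice of $\delta$, independent of $f$ and $x$, with the following property. If $B(x,2\varrho)$ contains no global minimizer of $f$, then, with probability at least $1-\eta$, the output of Algorithm 3.1 satisfies*
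$$\|\hat w-w\|\le\frac1{16n^2},\qquad w=\frac{A^\top s(y)}{\|A^\top s(y)\|}.\tag{3}$$

*Proof* Put $\eta_1=1/(128n^4)$. Apply Lemma 4.1 to $AE_n$ with tolerance $\min\{\eta,\eta_1/\|A^{-1}\|\}$. On the resulting event, $\phi(a)\le\phi(b)$ implies $\langle w,a-b\rangle\le\eta_1$ for $a,b\in E_n$.

Step 1 gives $\langle w,d\rangle\ge\|w\|_\infty-\eta_1\ge\|w\|_\infty/2\ge1/(2\sqrt n)$. The vector $q=w/\langle w,d\rangle$ therefore satisfies $\|q\|_\infty\le2$, $\|q\|\ge1$ and $\langle q,d\rangle=1$. Moreover,
$$\phi(a)\le\phi(b)\ \Longrightarrow\ \langle q,a-b\rangle\le h_3/2.\tag{4}$$

Suppose that $\|q-\hat q\|_\infty\le4nh_l$ at the start of round $l$, as is true for $l=1$. We have $\langle q,e_i-\hat q_id\rangle=q_i-\hat q_i$. By (4), the value $\phi(e_i-\hat q_id)$ is larger than the value for $j=-4n-1$ and smaller than the value for $j=4n+1$. Consequently,
$$\phi(j_ih_ld)\le\phi(e_i-\hat q_id)<\phi((j_i+1)h_ld).$$
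Using (4) again, we get $(j_i-\frac12)h_l\le q_i-\hat q_i\le(j_i+\frac32)h_l$. After the update, $\|q-\hat q\|_\infty\le h_l$, which is the hypothesis for the next round.

At the end, $\|\hat w-w\|\le2\|\hat q-q\|/\|q\|\le2\sqrt n\,h_3\le1/(16n^2)$. □

We can now prove the upper bound.

**Theorem 4.1** *Let $0<\varepsilon\le1/2$ and $0<\eta<1$. Under Assumption 2.1, a randomized method finds $x\in C$ with $f(x)\le f^*+\varepsilon$, with probability at least $1-\eta$, from $O(n\Lambda(n,\varepsilon))$ exact values of $F$ at points of $\mathbb R^n$. The implied constant is absolute.*

*Proof* Let $x^*$ minimize $f$ on $C$. We generate $J=O(\Lambda(n,\varepsilon))$ points $x_k$, evaluate $f(P_Cx_k)$ for each of them, and return the best projection.

If $\operatorname{dist}(x_k,C)\le\varepsilon/4$, we run Algorithm 3.1 at $x_k$ with $\varrho=\varepsilon/4$, a matrix $A_k$ specified below, and failure probability $\eta/J$. Let $y_k$ be its random point, $\hat w_k$ its output, and $s_k=s(y_k)$. Otherwise, we let $s_k$ be the unit vector in the direction $x_k-P_Cx_k$ and put $\hat w_k=A_k^\top s_k/\|A_k^\top s_k\|$.

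With probability at least $1-\eta$, estimate (3) holds in every call that satisfies the hypothesis of Proposition 4.1. Assume this, and suppose for a contradiction that $f(P_Cx_k)>f^*+\varepsilon$ for all $k$.

At every call we then have $f(x_k)>f^*+3\varepsilon/4$, so the hypothesis is satisfied. Moreover,
$$\langle s_k,x_k-x^*\rangle\ge\varepsilon/4\qquad\text{for all }k.\tag{5}$$
At a call, this follows from $\langle s_k,y_k-x^*\rangle\ge f(y_k)-f^*>\varepsilon/2$. At the other points, it follows from the projection inequality.

*Case 1: $n\varepsilon^2\ge1$.* Take $x_0\in C$, $A_k=I$ and $x_{k+1}=P_C(x_k-\frac\varepsilon8\hat w_k)$. By (3) and (5), $\langle\hat w_k,x_k-x^*\rangle\ge\varepsilon/8$. Hence
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\varepsilon^2/64.$$
This cannot hold for more than $256/\varepsilon^2$ steps, and $\Lambda\ge\varepsilon^{-2}\log2$ in this case.

*Case 2: $n\varepsilon^2<1$.* Start with $K_0=2B$. Let $x_k$ be the centroid of $K_k$, choose $A_k$ by Proposition 2.2(ii), and put
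$$K_{k+1}=\{x_k+A_kz\in K_k:\ \langle\hat w_k,z\rangle\le1/(16n)\}.$$
In the coordinates $z$, the homothety with center $-\hat w_k$ and ratio $(1+1/(16n))^{-1}$ maps $K_{k+1}$ into $K_k\cap\{\langle\hat w_k,z\rangle\le0\}$. By Proposition 2.2(i),
$$\operatorname{vol}K_{k+1}\le e^{1/16}(1-1/e)\operatorname{vol}K_k\le0.7\operatorname{vol}K_k.$$

Since $\|z\|\le n$ on $K_k$, estimate (3) shows that every $x\in K_k$ with $\langle s_k,x-x_k\rangle\le0$ is retained. By (5), the body $K_J$ therefore contains $x^*+\frac\varepsilon4Y$, where
$$Y=\{u:\ \|u\|_\infty\le1,\ |\langle s_k,u\rangle|\le1\text{ for }k<J\}.$$
Let $X$ be the matrix with rows $e_1,\dots,e_n,s_0,\dots,s_{J-1}$. Proposition 2.2(iii) and the arithmetic–geometric mean inequality give
$$\operatorname{vol}Y\ge2^n\det(X^\top X)^{-1/2}\ge2^n(1+J/n)^{-n/2}.$$
As $\operatorname{vol}(2B)\le(9/\sqrt n)^n$, we obtain
$$(10/7)^{J/n}(1+J/n)^{-1/2}\le18/(\varepsilon\sqrt n).$$
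This fails when $J$ is a sufficiently large absolute multiple of $n\log(2/(\varepsilon\sqrt n))$, and the latter quantity is at most $\Lambda$.

In both cases, each step uses at most $38n+1$ values. □

**Remark 4.1** If Plastria subgradients of norm at most one are supplied, they replace Algorithm 3.1, and the proof gives $O(\Lambda)$ queries. The same bound holds with gradients if each $f_i$ is differentiable and its nonminimizing critical points form a null set. In that case, $s(y)$ is almost surely the normalized gradient of an active component. This covers pseudoconvex and real analytic objectives.

## 5 The Lower Bound

In this section, we construct a random list of convex tests that is hard to pass. We then encode it in a smooth function that, with high probability, reveals only the first failed test and its value.

We begin with a game. The rows $v_1,\dots,v_k$ of a matrix $V$ are independent standard Gaussian vectors in $\mathbb R^n$, and the thresholds $\theta_1,\dots,\theta_k\ge\theta>0$ are fixed. A player submits points $u\in B$. The answer is the least $j$ with $\langle v_j,u\rangle<\theta_j$, together with the number $\langle v_j,u\rangle$. If there is no such $j$, the answer is the index $0$, and the player wins.

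**Lemma 5.1** *A deterministic player wins within $M$ rounds with probability at most $8M\log(k+1)/(k\theta)^2$.*

*Proof* Let the game continue for all $M$ rounds. Denote the full transcript by $\mathcal H$ and its sequence of indices by $I\in\{0,\dots,k\}^M$.

Fix $b\in\{0,\dots,k\}^M$. Consider the auxiliary run in which round $t$ returns the index $b_t$, whether or not it is correct, together with $\langle v_{b_t},u_t\rangle$ if $b_t\ne0$. We extend the player's rules measurably to impossible histories. Let $\mathcal G_b$ be the $\sigma$-field generated by this run.

Each round makes at most one linear measurement of one row. Orthogonalizing these measurements successively shows that, given $\mathcal G_b$,
$$V=W_b+Z_b.$$
Here the rows of $W_b$ are the known projections of the $v_j$ onto their measured subspaces. The rows of $Z_b$ are independent standard Gaussian vectors in the orthogonal complements. Each new orthogonal measurement is conditionally standard normal, so $\mathbb E\exp(\|W_b\|^2/4)\le2^{M/2}$. Matrix norms in this proof are Frobenius norms.

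The event $\{I=b\}$ says that all indices of the auxiliary run are correct. Given $\mathcal G_b$, it imposes a separate condition on each row. Put $q_b=\mathbb P(I=b\mid\mathcal G_b)$. On $\{I=b\}$, the law of $V$ given $\mathcal H$ is thus the above product law, conditioned on a product event of probability $q_b$. In particular, the rows are independent given $\mathcal H$.

If a standard Gaussian vector has mean $\zeta$ after conditioning on an event of probability $q$, then Jensen's inequality gives $e^{\|\zeta\|^2}\le e^{\|\zeta\|^2/2}/q$. With $\mu_j=\mathbb E[v_j\mid\mathcal H]$, it follows that
$$\sum_j\|\mu_j\|^2\le\|W_I\|^2+2\log(1/q_I).$$
Summing over $b$, we have
$$\mathbb E(1/q_I)\le(k+1)^M,\qquad\mathbb E\exp(\|W_I\|^2/4)\le(k+1)^M2^{M/2}.$$
Another application of Jensen's inequality yields $\mathbb E\sum_j\|\mu_j\|^2\le8M\log(k+1)$.

For $i\ne j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$. Hence
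$$\mathbb E\Big\|\sum_j\mu_j\Big\|^2\le8M\log(k+1).$$
A winning point $u$ is determined by $\mathcal H$ and satisfies $\langle\mu_j,u\rangle\ge\theta$ for all $j$. A win therefore implies $\|\sum_j\mu_j\|\ge k\theta$, and Markov's inequality completes the proof. □

Next, we place $S$ such games at geometrically decreasing scales. Fix integers $n\ge2^{18}$, $1\le k\le n/1024$ and $S\ge1$. Put
$$\theta=\frac1{32}\sqrt{\frac nk},\qquad r=\frac{4^{-S-2}}{\sqrt k},\qquad M=\Big\lfloor\frac{nk}{2^{18}\log(k+1)}\Big\rfloor,\qquad N=\Big\lfloor\frac{MS}2\Big\rfloor.$$
Note that $\theta\ge1$ and $M\ge1$.

Given admissible matrices $V_1,\dots,V_{l-1}$, call $V_l=(v_{l,j})_{j\le k}$ *admissible* if its rows have norm at most $2\sqrt n$ and some vector $d$ satisfies
$$\|d\|\le\tfrac14,\qquad\langle v_{l,j},d\rangle\ge4\theta,\qquad|\langle v_{i,j},d\rangle|\le2^{l-i}\qquad(j\le k,\ i<l).\tag{6}$$
The last condition keeps later stages from violating earlier ones.

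**Lemma 5.2** *For any admissible $V_1,\dots,V_{l-1}$, a standard Gaussian matrix $V_l$ is admissible with probability at least $1/2$.*

*Proof* Put $g=k^{-1/2}\sum_jv_{l,j}$. This standard Gaussian vector is independent of the residuals $v_{l,j}-g/\sqrt k$. Condition on the residuals, and let $E$ be their orthogonal complement. Then $\dim E\ge n-k$, and $\langle v_{l,j},d\rangle=\langle g,d\rangle/\sqrt k$ for $d\in E$.

Consider
$$Z=\{y\in E:\ |\langle v_{i,j},y\rangle|\le2^{l-i}\cdot2\sqrt n\ \text{ for }i<l,\ j\le k\}.$$
By Proposition 2.2(iv), its Gaussian measure in $E$ is at least $\prod_{h\ge1}(1-e^{-4^h/2})^k\ge2^{-k}$. Let $g_E=P_Eg$. Proposition 2.2(v), Chebyshev's inequality and the exponential moment of $\chi^2_n$ give, respectively,
$$\mathbb P\big(\operatorname{dist}(g_E,Z)>\tfrac14\sqrt n\big)\le2^ke^{-n/64},\qquad\mathbb P\big(\|g_E\|<\tfrac34\sqrt n\big)\le\frac{12}n,\qquad\mathbb P\big(\max_j\|v_{l,j}\|>2\sqrt n\big)\le ke^{-n/2}.$$
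These bounds sum to less than $1/2$.

Outside these events, $y=P_Zg_E$ has norm at least $\sqrt n/2$. Since $0\in Z$, we also have $\langle g,y\rangle\ge\|y\|^2$. Thus $d=y/(4\|y\|)$ has $\langle g,d\rangle\ge\sqrt n/8$ and satisfies (6). □

Draw $V_1,\dots,V_S$ successively, each from the Gaussian law conditioned on admissibility. Let $d_l$ be the solution of (6) of least norm. Define
$$c_1=0,\qquad c_{l+1}=c_l+4^{1-l}d_l,\qquad x^*=c_{S+1},\qquad u_l(x)=4^{l-1}(x-c_l).$$
Stage $l$ consists of the smooth convex functions
$$a_{l,0}(x)=\sqrt{1+12\|u_l(x)\|^2}-2,\qquad a_{l,j}(x)=2-\frac{\langle v_{l,j},u_l(x)\rangle}\theta\quad(1\le j\le k).$$
List them in lexicographic order as $a_1,\dots,a_Q$, where $Q=S(k+1)$. Given thresholds $\tau_1,\dots,\tau_Q\in[0,1]$, we say that $x$ *fails test $t$* if $a_t(x)>\tau_t$.

**Lemma 5.3**

(i) *We have $\|x^*\|\le1/3$, and $a_t\le0$ on $B(x^*,r)$ for all $t\le Q$.*

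(ii) *Fix the thresholds. Suppose that a deterministic strategy submits at most $N+1$ points $x\in\mathbb R^n$ and learns, for each of them, the first failed test $t$ and the value $a_t(x)$. The probability that some submitted point passes all tests is at most $1/8$.*

*Proof* (i) We have $u_l(x^*)=\sum_{h=0}^{S-l}4^{-h}d_{l+h}$. By (6),
$$\|u_l(x^*)\|\le\tfrac13,\qquad\langle v_{l,j},u_l(x^*)\rangle\ge4\theta-\sum_{h\ge1}2^{-h}\ge3\theta.$$
On $B(x^*,r)$, the vector $u_l$ differs from $u_l(x^*)$ by at most $1/(64\sqrt k)$. Hence $\|u_l\|\le1/2$ and $\langle v_{l,j},u_l\rangle\ge2\theta$ on this ball.

(ii) Put $\nu_0=1$. Let $\nu_l$ be the index of the first point that passes stages $1,\dots,l$, with $\nu_l=\infty$ if there is none. Call stage $l$ *fast* if $\nu_{l-1}<\infty$ and $\nu_l<\nu_{l-1}+M$.

Condition on $V_1,\dots,V_{l-1}$. This determines $c_l$ and the run up to the submission of point number $\nu_{l-1}$. Until stage $l$ is passed, an answer depends on $V_l$ only if the point passes all earlier stages and the test $a_{l,0}$. Such a point has $u_l(x)\in B$. Its answer is determined by one round of the game of Lemma 5.1, with thresholds $(2-\tau_{l,j})\theta\ge\theta$.

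Conditioning on admissibility multiplies probabilities by at most two. Thus stage $l$ is fast with probability at most
$$\frac{16M\log(k+1)}{(k\theta)^2}=\frac{2^{14}M\log(k+1)}{nk}\le\frac1{16}.$$
If $\nu_S\le N+1$, then $\sum_l(\nu_l-\nu_{l-1})\le MS/2$, so at least $S/2$ stages are fast. By Markov's inequality, this has probability at most $1/8$. □

We now combine the tests into one smooth function. Let the thresholds $\tau_t$ be independent, uniform on $[0,1]$, and independent of the matrices. The constants $\beta,\omega,\lambda$ below are chosen independently of all random outcomes.

Fix a nondecreasing $C^\infty$ function $H$ with $H=0$ on $(-\infty,1/4]$ and $H=1$ on $[1,\infty)$. Add the convex function
$$a_{Q+1}(x)=\sqrt{1+\|x-x^*\|^2/r^2}.$$
Since all rows and centers are bounded, there is $\beta\in(0,1]$ with $\beta|a_t(x)|\le\max\{1,\|x\|\}$ for all $x$ and $2\le t\le Q+1$. Put $\beta_1=1$ and $\beta_t=\beta$ for $t\ge2$. With $\omega=2^{-N-1}/(20Q)$, define
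$$\psi_t(s)=\beta_ts+10(Q+1-t)\,H\Big(\frac{s-\tau_t}\omega\Big)\quad(t\le Q),\qquad\psi_{Q+1}(s)=\beta s.$$
We have $\psi_t'\ge\beta$, and the functions $\psi_t''$ are uniformly bounded. We can therefore choose $\lambda\ge(\log3)/\beta$ such that $\lambda(\psi_t')^2+\psi_t''\ge0$ for all $t$.

Let $\xi_1,\dots,\xi_{Q+1}$ be independent auxiliary variables of mean one, with a $C^\infty$ density supported in $[1/2,3/2]$. Averaging over these variables only, set
$$b_t=\psi_t\circ a_t,\qquad G(x)=\frac1\lambda\log\mathbb E_\xi\max_t\xi_te^{\lambda b_t(x)}.$$

**Lemma 5.4**

(i) *The function $G$ is $C^\infty$, and $e^{\lambda G}$ is convex. The derivatives of $G$ of each positive order are bounded on $\mathbb R^n$, uniformly in the matrices and thresholds.*

(ii) *We have $G\ge\beta a_{Q+1}$ everywhere, with equality on $B(x^*,r)$.*

(iii) *Suppose that $a_{t'}(x)\notin[\tau_{t'},\tau_{t'}+\omega]$ for all $t'\le Q$, and that $t$ is the first test failed by $x$. Then*
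$$G(x)=\beta_ta_t(x)+10(Q+1-t).\tag{7}$$

*Proof* (i) By the choice of $\lambda$, each $e^{\lambda\psi_t}$ is convex and increasing. Hence each $e^{\lambda b_t}$ is convex, and so is $e^{\lambda G}$.

The function $R(y)=\mathbb E_\xi\max_t\xi_te^{\lambda y_t}$ is the convolution of $\exp(\lambda\max_ty_t)$ with a smooth compactly supported kernel. Each derivative of $R$ is therefore bounded by a constant times $\exp(\lambda\max_ty_t)$. Jensen's inequality gives $R(y)\ge\exp(\lambda\max_ty_t)$. Thus $\log R$ has bounded derivatives of each positive order. The same holds, uniformly, for the functions $b_t$, and the chain rule proves (i).

(ii) The lower bound on $R$ gives $G\ge\max_tb_t\ge\beta a_{Q+1}$. If one $b_t(x)$ exceeds all the others by at least $\beta\ge(\log3)/\lambda$, then it attains the maximum for every $\xi$, and $G(x)=b_t(x)$. On $B(x^*,r)$, we have $b_{Q+1}\ge\beta$, while $b_t\le0$ for $t\le Q$ by Lemma 5.3(i).

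(iii) The right side of (7) equals $b_t(x)$. If $\|x\|>1$, then $a_1(x)\ge\|x\|$, so $t=1$. Every other term is then at most $\|x\|+10(Q-1)\le b_1(x)-10$.

If $\|x\|\le1$, then $b_t(x)\ge10(Q+1-t)$. The earlier terms are at most $1$, and the later ones are at most $1+10(Q-t)$. In both cases, $b_t(x)$ exceeds all other terms by more than $\beta$. □

We are ready to prove the main result.

**Theorem 5.1** *For each integer $p\ge1$, there are $c_p,\varepsilon_p>0$ such that the following holds for $n\ge2^{18}$, $m\ge1$, $0<\varepsilon\le\varepsilon_p$ and $C=B$. Suppose that a derivative method returns a weakly $\varepsilon$-efficient point with probability at least $2/3$ for every $C^\infty$ map $F$ that satisfies Assumption 2.1 and*
$$\sup_x\|D^qf_i(x)\|\le1\qquad(1\le q\le p,\ 1\le i\le m).$$
*Then its worst-case number of queries is at least*
$$c_p\,\frac{n\,\Lambda(n,\varepsilon^{1/p})}{\log\big(1+\min\{n,\varepsilon^{-2/p}\}\big)}.$$
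*This remains true if the objectives are required to have a common minimizer and to be strictly increasing $C^\infty$ transforms of $C^\infty$ convex functions.*

*Proof* *Step 1: Parameters.* There is $C_p\ge1$ with the following property. If $\bar r:=C_p\varepsilon^{1/p}\le r\le1$, then the derivatives of orders $1,\dots,p$ of $2\varepsilon H(\|x-x^*\|^2/r^2)$ have norm at most $1/2$. Take $\varepsilon_p$ so small that $\bar r\le1/64$, and set
$$k=\big\lfloor\min\{n/1024,(64\bar r)^{-2}\}\big\rfloor,\qquad S=\Big\lfloor\log_4\frac1{16\bar r\sqrt k}\Big\rfloor.$$
Then $k,S\ge1$ and $r\ge\bar r$.

If $n\bar r^2\ge1/4$, then $k\ge(64\bar r)^{-2}/2$. Otherwise, $k\ge n/2048$ and $S\ge\frac14\log_4(4/(n\bar r^2))$. In both cases, for an absolute $c>0$,
$$kS\ge c\Lambda(n,\bar r)\ge cC_p^{-2}\Lambda(n,\varepsilon^{1/p}).$$
Also $k\le\min\{n,\varepsilon^{-2/p}\}$ and $N+1\ge nkS/(2^{20}\log(k+1))$. It therefore suffices to rule out methods with $N$ queries.

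*Step 2: The objective.* Let $\sigma_1,\sigma_2,\dots$ be standard exponential variables, independent of each other and of everything above. Put $\omega_i=2^{-N-1-i}/20$. For $s>0$, define
$$\Phi(s)=2\varepsilon H\Big(\frac{s^2}{\beta^2}-1\Big)+\sum_{i\ge1}\alpha_iH\Big(\frac{s-\sigma_i}{\omega_i}\Big),$$
and let $f=\Phi\circ G$ and $F=(f,\dots,f)$.

By Lemma 5.4(i), we can choose nonrandom $\alpha_i>0$ so small that the $i$th summand and its composition with $G$ have derivatives of orders $0,\dots,\max\{i,p\}$ bounded by $2^{-i-1}\varepsilon$. Then $\Phi$ and $f$ are $C^\infty$, and both series can be differentiated term by term.

Almost surely, every open interval in $(0,\infty)$ contains some $[\sigma_i,\sigma_i+\omega_i]$. In that case, $\Phi$ is strictly increasing. Hence $f$ is a strictly increasing smooth transform of the convex function $e^{\lambda G}$, and it is essentially quasiconvex.

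By Lemma 5.4(ii), $x^*$ is the unique minimizer of $f$, and the first term of $f$ equals $2\varepsilon H(\|x-x^*\|^2/r^2)$ on all of $\mathbb R^n$. The derivatives of $f$ of orders $1,\dots,p$ therefore have norm at most one. Moreover,
$$f(x^*)\le\varepsilon/2,\qquad f\ge2\varepsilon\ \text{ outside }B(x^*,r).$$
By Lemma 5.3(i), a point that fails a test is not weakly $\varepsilon$-efficient.

*Step 3: A simulated run.* Fix the random seed of a method with $N$ queries, and regard its output as one more query. If a query passes all tests, stop the simulation. Otherwise, let $y(x)$ be the right side of (7) for the first failed test. Report the value
$$2\varepsilon+\sum_i\alpha_i\mathbf 1\{y(x)>\sigma_i\},$$
and report that all derivatives of positive order vanish.

For fixed $(\tau_t)$ and $(\sigma_i)$, this run is a strategy as in Lemma 5.3(ii). Some query therefore passes all tests with probability at most $1/8$.

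Call the run *clean* if no query has $a_t(x)\in[\tau_t,\tau_t+\omega]$ for any $t\le Q$, and none of the numbers $y(x)$ lies in any interval $[\sigma_i,\sigma_i+\omega_i]$.

Fix all random data except one threshold $\tau_t$. The run depends on $\tau_t$ only through the bits $\mathbf 1\{a_t(x)>\tau_t\}$ at its queries. As $\tau_t$ varies, fewer than $2^{N+1}$ different query points can occur. The probability that the run meets the interval belonging to $\tau_t$ is thus at most $2^{N+1}\omega$.

The same argument applies to $\sigma_i$, whose density is at most one, and gives the bound $2^{N+1}\omega_i$. Summing over $t$ and $i$, we find that the run is clean with probability at least $9/10$.

*Step 4: Comparison with the true run.* Suppose that the simulated run is clean and that each of its queries fails a test. At each query $x$, Lemma 5.4(iii) gives $G(x)=y(x)$. Every term in the series for $f$ is then constant in some neighborhood of $x$. By termwise differentiation, the simulated answers are exactly the true value and derivatives.

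The true run consequently coincides with the simulated one, and its output is not weakly $\varepsilon$-efficient. Averaged over the instance and the seed, the success probability is at most $1/8+1/10<1/4$. This contradicts the hypothesis on the method. □

**Remark 5.1** In these instances, $F(x^*)\le F(x)$ for all $x$. Condition A1 of [22], which asks for a feasible point dominating all iterates, therefore holds automatically. With equal weights, the convergence theorem of [22] applies to them.

Conflicting objectives can also be arranged. For the $i$th objective, replace $(x^*,r)$ in $a_{Q+1}$ by $(z_i,r/2)$, where $z_1,\dots,z_m\in B(x^*,r/4)$ are distinct, and double $C_p$. The objectives then have distinct minimizers. The simulated answers and the two inequalities at the end of Step 2 are unchanged.

Finally, we determine the cost of a single subgradient. Call $s\in B$ a *$\kappa$-approximate Plastria subgradient* of $f$ at $x\in B$ if
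$$\langle s,z-x\rangle\le f(z)-f(x)+\kappa\qquad\text{for all }z\in B\text{ with }f(z)\le f(x)-\kappa.$$

**Corollary 5.1** *There is an absolute $\kappa>0$ with the following property. For $C^\infty$, essentially quasiconvex, 1-Lipschitz functions on $\mathbb R^n$, computing a $\kappa$-approximate Plastria subgradient at a given $x\in B$ with probability at least $1-\kappa$ takes $\Theta(n)$ derivative queries in the worst case, as $n\to\infty$.*

*Proof* Put $\varepsilon=\varepsilon_1$, $J=\lceil16/\varepsilon^2\rceil+1$ and $\kappa=1/(3J)\le\varepsilon/2$. Given a procedure with $q$ queries, take $J$ projected steps of size $\varepsilon/2$ along the negatives of its outputs, and return the best iterate.

With probability at least $2/3$, all calls succeed. In that event, each step from a point with error greater than $\varepsilon$ reduces the squared distance to a minimizer on $B$ by at least $\varepsilon^2/4$. Some iterate is therefore $\varepsilon$-optimal. Theorem 5.1 with $p=1$ gives $J(q+1)=\Omega(n)$, so $q=\Omega(n)$.

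Conversely, run Algorithm 3.1 with $A=I$, $\varrho=\kappa/4$ and failure probability $\kappa$. If no $z\in B$ has $f(z)\le f(x)-\kappa$, any output is valid. Otherwise, Proposition 4.1 applies. For every such $z$, it gives
$$\langle\hat w,z-x\rangle\le f(z)-f(x)+2\varrho+\frac1{8n^2},$$
which suffices for large $n$. □

## 6 Conclusion and Outlook

We have shown that the ability of Plastria subgradients to pass stationary traps cannot be recovered cheaply from derivatives. Under the standing assumption of [22], replacing them by derivatives of all orders multiplies the worst-case number of queries by the dimension, up to one logarithmic factor, even for $C^\infty$ objectives. For pseudoconvex or real analytic objectives, this loss does not occur.

The two bounds differ by the factor $\log(1+\min\{n,\varepsilon^{-2}\})$, and we do not know which of them is sharp. For $p\ge2$, we have proved no matching upper bound. Both theorems count queries in exact arithmetic: the hard functions are extremely flat away from their minimizers, and the scale $\delta$ in Algorithm 3.1 can be very small. It would be interesting to find quantitative conditions, weaker than pseudoconvexity, under which traps can be passed at finite precision and at a cost independent of the dimension.

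## References

1. Avriel, M., Diewert, W.E., Schaible, S., Zang, I.: Generalized Concavity. Plenum Press, New York (1988)
2. Bello Cruz, J.Y., Lucambio Pérez, L.R., Melo, J.G.: Convergence of the projected gradient method for quasiconvex multiobjective optimization. Nonlinear Anal. **74**, 5268–5273 (2011)
3. Braun, G., Guzmán, C., Pokutta, S.: Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. IEEE Trans. Inf. Theory **63**, 4709–4724 (2017)
4. Da Cruz Neto, J.X., Da Silva, G.J.P., Ferreira, O.P., Lopes, J.O.: A subgradient method for multiobjective optimization. Comput. Optim. Appl. **54**, 461–472 (2013)
5. Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., Gasnikov, A.: Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345 (2026)
6. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)
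7. Hazan, E., Levy, K.Y., Shalev-Shwartz, S.: Beyond convexity: stochastic quasi-convex optimization. In: Advances in Neural Information Processing Systems 28 (2015)
8. Kannan, R., Lovász, L., Simonovits, M.: Isoperimetric problems for convex bodies and a localization lemma. Discrete Comput. Geom. **13**, 541–559 (1995)
9. Kerger, P.: Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335 (2026)
10. Khachatryan, R., Lara, F.: Subgradient and stochastic finite-difference methods for constrained strongly quasiconvex optimization. arXiv:2611.15144 (2026)
11. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
12. Lee, Y.T., Sidford, A., Vempala, S.S.: Efficient convex optimization with membership oracles. In: Proceedings of the 31st Conference on Learning Theory (2018)
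13. Maurey, B.: Some deviation inequalities. Geom. Funct. Anal. **1**, 188–197 (1991)
14. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
15. Obozov, M., Gasnikov, A.: Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288 (2026)
16. Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes. J. Optim. Theory Appl. **46**, 37–53 (1985)
17. Scheinberg, K., Xiong, Z.: Function-free optimization via comparison oracles. arXiv:2604.26867 (2026)
18. Šidák, Z.: Rectangular confidence regions for the means of multivariate normal distributions. J. Am. Stat. Assoc. **62**, 626–633 (1967)
19. Vaaler, J.D.: A geometric inequality with applications to linear forms. Pacific J. Math. **83**, 543–553 (1979)
20. Xu, H., Rubinov, A.M., Glover, B.M.: Strict lower subdifferentiability and applications. J. Aust. Math. Soc. Ser. B **40**, 379–391 (1999)
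21. Zhang, H., Zhang, C., Qi, Z., Lin, Z.: Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. Preprint (2026). Cited from memory, for attribution only
22. Zhao, X., Köbis, M.A., Yao, Y., Yao, J.-C.: A projected subgradient method for nondifferentiable quasiconvex multiobjective optimization problems. J. Optim. Theory Appl. **190**, 82–107 (2021)
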